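# Fundamental Limits of Shallow Meta-Learning: Two-Step Universality, Capacity and Shot Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradient steps a network with one hidden layer needs in order to act as an arbitrary learning algorithm. The model is that of Finn and Levine (2018): a ReLU network whose input is extended by a learned vector, which we view as a soft prompt, with all parameters adapted by plain gradient descent. Their universality theorem uses one step and a depth that grows with the accuracy. We prove that (i) one hidden layer, a scalar prompt and *two* steps are universal, and (ii) one step is not, at any width. The statistical gap is exponential. On an explicit family of $N$ regression tasks, two steps need $O(\log N)$ examples, while one step needs $N/\mathrm{polylog}\,N$. Our construction takes the contextual-mapping method that Hu et al. (2025) use for prompt tuning and moves it from attention to backpropagation.

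## 1 Introduction

This paper asks what a shallow network can learn in a few gradient steps when its initialization is chosen in advance. Model-agnostic meta-learning (MAML; Finn et al., 2017a) stores all prior knowledge in an initialization and adapts to a new task by gradient descent on a few examples, called shots. The depth of the network and the number of steps are its two main design choices.

**Definition 1.1 (Shallow $T$-Step Learner).** For $x\in[0,1]^d$ and $\sigma(v)=\max\{v,0\}$, let
$$f_\theta(x)=b_0+\sum_j a_j\,\sigma(w_j\cdot x+u_j\cdot z+b_j).$$
The *prompt* $z\in\mathbb R^q$ is part of $\theta$, and the width is any finite number. Given $D=((x_i,y_i))_{i\in[K]}$, update all parameters with one step size $\eta>0$:
$$\theta^{t+1}=\theta^t-\eta\nabla L_D(\theta^t),\qquad L_D(\theta)=\frac1{2K}\sum_{i=1}^K(f_\theta(x_i)-y_i)^2 .$$
The learner predicts $A_T(D,x)=f_{\theta^T}(x)$. Neither $\theta^0$ nor $\eta$ depends on $D$.

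The vector $z$ is the *bias transformation* of Finn et al. (2017b). Finn and Levine (2018) take $q=1$ in their theory and $q=10$ in their depth experiment.

On the expressive side, they show that one small step on a sufficiently deep network approximates any continuous permutation-invariant learning rule on datasets with distinct inputs. Their construction has a layer for each cell of a discretization, and their analysis is restricted to one step.

**Question 1.** Can further gradient steps replace depth? If so, how many does one hidden layer need?

On the statistical side, they observe that one-step MAML benefits from depth even when one hidden layer represents the tasks well. Arnold et al. (2021) report a similar effect. The closest separation theorem, due to Saunshi et al. (2020), concerns linear models.

**Question 2.** How many shots does a shallow ReLU learner need with one step, and how many with more steps?

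**Contributions.**

- **Universality.** For $q\ge1$ and $K\ge q+3$, shallow $T$-step learners are universal if and only if $T\ge2$ (Theorems 2.1 and 2.2).
- **Memorization.** Two steps can send any $n$ distinguishable datasets to $n$ prescribed shallow networks, with linear overhead in width (Theorem 2.3).
- **Shot Complexity.** On every bounded orthonormal family of $N$ tasks, two steps need $O(\log N)$ shots and one step needs $N^{\Omega(1)}$, for fixed $d$ and $q\ge1$. For square waves the lower bound is almost linear in $N$ (Theorems 3.1–3.3).

**Organization.** Section 2 answers Question 1 and Section 3 answers Question 2. Appendix A discusses earlier work and limitations. Appendices B and C contain the proofs.

**Notations.** We write $[K]=\{1,\dots,K\}$, $X=(x_1,\dots,x_K)$, $y=(y_1,\dots,y_K)$ and $\bar y=\frac1K\sum_iy_i$. The set $\mathcal D_B$ consists of the datasets with $\|y\|_\infty\le B$. A neuron is *active* where its preactivation is positive, and $\sigma'(0)=0$. A *half-space* is a set $\{\ell>0\}$ with $\ell$ affine, possibly constant. A *shallow function* is a finite sum of terms $a\,\sigma(\ell(x))$, and its width is the number of terms.

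## 2 Expressive Limits of Shallow Meta-Learning: Universality and Capacity

**Overview of Our Results.** Two steps write an identifier of the whole dataset into the scalar prompt. The hidden layer then returns any function of the query that we associate with this identifier. A single step cannot do so, because each neuron receives only a few linear measurements of the labels.

**Comparing with Prior Works.**

- **One Hidden Layer.** The depth in Finn and Levine (2018) grows with the accuracy. Ours is the least depth that can represent the predictors themselves.
- **Two Steps.** Abbe and Sandon (2020) and Abbe et al. (2021) emulate efficient learners using specially wired deep networks and polynomially many steps. We use a fixed depth and the optimal number of steps, but do not claim polynomial width.

**Technical Overview.** Hu et al. (2025) prove universality of prompt tuning by quantizing a sequence, compressing it into a *context ID* with one attention head, and reading the output from a table indexed through the prompt. We assign these operations to gradient descent.

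- **(P1) Quantization.** The first step switches each *probe* neuron on or off according to a threshold test on the dataset.
- **(P2) Contextual Mapping.** In the second step, the prompt's gradient is a weighted sum over active neurons. With geometric weights, its digits are the test outcomes.
- **(P3) Lookup.** The table neurons are inactive during adaptation, so they receive no gradient. The last move of the prompt selects one entry.

### 2.1 Preliminaries and Problem Setup

**Definition 2.1 (Admissible Learning Rule).** Two datasets are *equivalent* if every input occurs in both with the same multiplicity and the same sum of labels. A function $F(D,x)$ is *admissible* if it is continuous and takes equal values on equivalent datasets.

For distinct inputs, equivalence means equality up to order. Equivalent datasets have losses that differ by a constant, so gradient descent cannot tell them apart on any architecture. The invariance is therefore necessary.

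We call $T$-step learners *universal* if, for every $B>0$, they approximate every admissible $F$ uniformly on $\mathcal D_B\times[0,1]^d$.

### 2.2 Two Gradient Steps Compute a Contextual Mapping

For a half-space $H$, let
$$n_H(D)=\#\{i:x_i\in H\},\qquad m_H(D)=\sum_{i:x_i\in H}(y_i-\bar y).$$

**Definition 2.2 (Tests and Context IDs).** A *mean test* is $\varphi(D)=\tau-\bar y$, with $\tau\in\mathbb R$. A *half-space test* $(H,n,\tau)$, with $n\in\{\frac12,1,\frac32,\dots\}$, is
$$\varphi(D)=\begin{cases}+\infty&n_H(D)>n,\\ m_H(D)-\tau&n_H(D)=n,\\ -\infty&n_H(D)<n.\end{cases}$$
Given tests $\varphi_1,\dots,\varphi_J$ and $\delta>0$, a vector $k\in\{0,\dots,K\}^J$ is a *context ID* of $D$ if $k_j=0$ whenever $\varphi_j(D)\ge\delta$, and $k_j=K$ whenever $\varphi_j(D)\le-\delta$.

**Lemma 2.1 (Context IDs Determine the Target).** For every admissible $F$ and $B,\epsilon>0$, there are finitely many tests and a $\delta>0$ such that any $D,D'\in\mathcal D_B$ with a common context ID satisfy $\sup_x|F(D,x)-F(D',x)|<\epsilon$.

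*Proof Sketch.* Inequivalent datasets are separated by a test, with a margin that persists nearby. Compactness gives a finite list. See Appendix B.1. ∎

**Lemma 2.2 (Gradient Descent Computes and Looks Up a Context ID).** Fix $q\ge1$, $T\ge2$, $J$ tests, $\delta>0$, and a shallow function $g_k$ for each $k\in\{0,\dots,K\}^J$. For all sufficiently small $\eta$ there is an initialization with the following properties.

1. Its width is at most $2J+13+3\sum_k\mathrm{width}(g_k)$, and its parameters are $O(\eta^{-2})$.
2. Every $D$ with $\|y\|_\infty\le\eta^{-1/8}$ has a context ID $k$ such that $\sup_x|A_T(D,x)-g_k(x)|=O(\eta^{1/8})$.

The implied constants do not depend on $\eta$ or $D$.

*Proof Sketch.* A large output bias makes all residuals nearly equal, so the second gradient counts active probes. This offset would also overwhelm the labels in the first step. The first move of the prompt cancels it inside each probe whose count $n$ matches the data. See Appendix B.2. ∎

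### 2.3 Universality with One Hidden Layer and a Scalar Prompt

**Theorem 2.1 (Two Steps Are Universal).** Let $d,K,q\ge1$ and $T\ge2$. Let $F$ be admissible and $B,\epsilon>0$. For every sufficiently small $\eta$ there is an initialization, of width bounded independently of $\eta$, such that
$$\sup_{D\in\mathcal D_B}\ \sup_{x\in[0,1]^d}|A_T(D,x)-F(D,x)|\le\epsilon .$$

**Corollary 2.1 (Measurable Rules and Unbounded Labels).** Let $q\ge1$ and $T\ge2$. Let $(D,x)$ be random, with almost surely distinct training inputs and labels having finite moments of all orders. For every bounded measurable $F$ that is invariant under reordering $D$,
$$\inf\ \mathbb E\,(A_T(D,x)-F(D,x))^2=0,$$
where the infimum is over shallow $T$-step learners.

*Proof.* See Appendix B.3. ∎

**Remark 2.1.** The derivative of ReLU is an exact step function, so the digits of the ID are always integers. There is no transition region to discard. This is why a scalar prompt gives uniform approximation.

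### 2.4 One Step Is Not Enough at Any Width

Consider the admissible rule
$$F^\star(D,x)=e^{-\|y\|^2}\min_{i\ne l}\|x_i-x_l\| .$$

**Theorem 2.2 (One Step Is Not Universal).** Let $q\ge0$, $K\ge q+3$ and $B>0$. There is $\epsilon_0>0$ such that every shallow one-step learner is at uniform distance at least $\epsilon_0$ from $F^\star$ on $\mathcal D_B\times[0,1]^d$.

*Proof Sketch.* Each neuron's output is affine along a label direction determined by its active set. A differential operator whose order does not depend on the width therefore annihilates the prediction. See Appendix B.4. ∎

**Remark 2.2 (Tuning the Prompt Alone Is Not Enough).** Suppose only $z$ is updated, as in Zintgraf et al. (2019), and $K>qT$. Fix distinct inputs and run on $y=0$. Along this trajectory, the gradients depend on $y$ through $qT$ linear functionals. A vector of norm $B$ in their common kernel produces the same trajectory. So $F^\star$ cannot be approximated, whatever the depth.

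### 2.5 Memory Capacity of Two-Step Learners

**Theorem 2.3 (Memorization).** Let $q\ge1$ and $T\ge2$. Let $D_1,\dots,D_n$ be pairwise inequivalent, and let $g_1,\dots,g_n$ be shallow functions. For every $\epsilon>0$, a learner of width at most $2n+11+3\sum_l\mathrm{width}(g_l)$ satisfies $\sup_x|A_T(D_l,x)-g_l(x)|\le\epsilon$ for all $l$.

*Proof.* See Appendix B.5. ∎

## 3 Statistical Limits of Shallow Meta-Learning

### 3.1 Preliminaries: Orthonormal Task Families

**Problem 1 (Few-Shot Regression).** Let $\pi$ be a non-atomic probability measure on $[0,1]^d$. Let $f_1,\dots,f_N$ be orthonormal in $L^2(\pi)$, with $|f_\omega|\le\sqrt2$. Independently draw $\omega$ uniformly from $[N]$, inputs $x_1,\dots,x_K,x$ from $\pi$, and noise $\xi_i\sim\mathcal N(0,1)$. Set $y_i=f_\omega(x_i)+\xi_i$. The goal is to minimize
$$\mathrm{Risk}(A)=\mathbb E\,(A(D,x)-f_\omega(x))^2 .$$

The zero predictor has risk $1$. The width, initialization and step size may depend on $K$ and on the whole family.

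### 3.2 One Step Needs Polynomially Many Shots

**Theorem 3.1 (All Task Families).** For $q\ge0$, every shallow one-step learner satisfies
$$\mathrm{Risk}(A_1)\ge1-2^{-20}-\frac{2(45K)^{2d+q+1}}N .$$

For the sinusoids $\sqrt2\sin(2\pi\omega x)$ with uniform inputs and a scalar prompt, risk below $0.9$ thus requires $\Omega(N^{1/4})$ shots.

**Theorem 3.2 (Almost-Linear Bound for Square Waves).** Let the inputs be uniform on $[0,1]$, let $N\ge3$, and let $f_\omega(x)=(-1)^{\lfloor2^\omega x\rfloor}$. For each $q\ge0$ there is $c_q>0$ such that every shallow one-step learner has risk at least $0.9$ whenever
$$K\le c_q\,N/(\ln N)^{q+2}.$$

*Proof Sketch.* After averaging over the noise, only the low-degree Hermite part of the prediction matters. Its values span a space whose dimension does not depend on the width. Such a space cannot approximate many orthonormal tasks. For square waves, a martingale decomposition lowers the relevant degree from $O(K)$ to $O(\log K)$. See Appendices C.1–C.3. ∎

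**Remark 3.1.** The linear estimator $\sum_k\big(\frac1K\sum_iy_if_k(x_i)\big)f_k$ has risk at most $3N/K$. On square waves, one step therefore saves at most logarithmic factors over a fixed kernel method.

### 3.3 Two Steps Need Only Logarithmically Many Shots

**Theorem 3.3.** Let $q\ge1$, $T\ge2$, $\epsilon\in(0,1)$ and $K\ge48\ln(4N/\epsilon)$. For every instance of Problem 1, some shallow $T$-step learner has risk at most $\epsilon$.

*Proof Sketch.* Apply Corollary 2.1 to the rule that selects the task with the largest empirical correlation. See Appendix C.4. ∎

## 4 Discussion and Concluding Remarks

In the architecture of Finn and Levine (2018), one hidden layer becomes a universal learner at exactly two gradient steps. The second step can reduce the number of shots from almost linear to logarithmic in the number of tasks.

**Implications of the Expressive Limits.** Depth is not necessary for universality once a second step is allowed. The prompt and the hidden layer play different roles: the hidden layer takes many measurements in parallel, and the prompt combines them.

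**Implications of the Statistical Limits.** The one-step bounds hold for every initialization. More width, more meta-training data and a better outer optimizer cannot remove them.

---

# Appendix

## A Related Works and Limitations

**Contextual Mappings.** Yun et al. (2020) introduced the scheme of quantization, contextual mapping and lookup. Kajitsuka and Sato (2024) realized the contextual mapping with one softmax layer. Hu et al. (2025) combined it with a prompt-indexed table to remove the need for depth in prompt tuning. We borrow this scheme and its ReLU bump tables. Computing the ID by gradient descent is the new step.

**Universality of Gradient Descent.** Finn and Levine (2018) already use an output module that behaves differently before and after the update. Welper (2020), Abbe and Sandon (2020) and Abbe et al. (2021) design networks whose training emulates another algorithm. Feng and Tramèr (2024) design neurons that record data in a gradient step and then become inactive.

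**Separations and Lower Bounds.** Saunshi et al. (2020) separate linear regression from two-layer linear networks, with $\Omega(d)$ against $O(1)$ shots. Dandi et al. (2024) show that reusing a batch enlarges what shallow networks learn from random initialization. Annihilating ridge functions by derivatives is classical (Diaconis and Shahshahani, 1984). So is the dimension bound for orthonormal families (Barron, 1993).

**Limitations.** The positive results are existence theorems for squared loss in exact arithmetic. They use a small step size and large parameters. We do not bound the width in Theorems 2.1 and 3.3, or claim that meta-training finds these initializations. The lower bounds include $q=0$, but we do not settle multi-step universality without a prompt.

## B Proofs of Section 2

### B.1 Proof of Lemma 2.1

Let $D,D'$ be inequivalent. We first find a test that is positive on one and negative on the other. If $\bar y\ne\bar y'$, a mean test works.

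Otherwise, choose $v$ so that $x\mapsto v\cdot x$ is injective on the finite set of inputs of both datasets. Consider the half-spaces $\{v\cdot x>c\}$ whose boundaries avoid these inputs. Suppose $n_H$ and $m_H$ agreed on all of them. Taking differences between consecutive thresholds would give equal multiplicities and equal label sums at every input, a contradiction. So for some such $H$, one of the following holds.

- The counts differ. Choose a half-integer $n$ strictly between them.
- Both counts equal some $n\ge1$, and the values of $m_H$ differ. Choose $\tau$ strictly between these values.

Near $(D,D')$ the counts are constant, while $m_H$ and $\bar y$ are continuous. So the test separates all pairs in a neighborhood with a positive margin.

The pairs in $\mathcal D_B^2$ with $\sup_x|F(D,x)-F(D',x)|\ge\epsilon$ form a compact set of inequivalent pairs. Take a finite subcover, and let $\delta$ be the smallest of its margins. For each such pair, some digit must be $0$ for one dataset and $K$ for the other. Hence they share no context ID. ∎

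### B.2 Proof of Lemma 2.2

We may assume $q=1$, since extra prompt coordinates and their weights stay zero if initialized at zero. Put $C=\eta^{-1/4}$, so the hypothesis reads $\|y\|_\infty\le\sqrt C$. All implied constants are independent of $\eta$, $D$ and $x$, and $C$ is taken large.

Append five copies of the test $(\mathbb R^d,K+1,0)$, whose value is always $-\infty$. Extend every ID by five digits equal to $K$. Set
$$M=(K+1)^{J+5},\qquad I(k)=\sum_{j=1}^{J+5}(K+1)^{j-1}k_j\in[16K,\,M-1].$$
The map $I$ is injective.

**Step 1: The table.** Initialize $b_0=-C$ and $z^0=\eta^{-1/2}$. We use two affine coordinates for the prompt:
$$\zeta=\eta^{-3/2}(z-z^0),\qquad s=\zeta/C-2-(T-2)M .$$
Let $\psi(v)=\sigma(v)-2\sigma(v-1)+\sigma(v-2)$. It equals $\sigma(v)$ for $v\le1$ and vanishes for $v\ge2$.

Rescale each term $a\,\sigma(\ell(x))$ of each $g_k$ so that $|\ell|\le1$ on the cube. For this term, include the three neurons of
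$$a\,\psi\big(\ell(x)+8(s-I(k))\big).$$
The sum $\Phi(x,s)$ of all these neurons is a Lipschitz function that does not depend on $\eta$. It satisfies $\Phi(x,I(k))=g_k(x)$.

Also include the two neurons $C\sigma(4s+2)-C\sigma(4s+1)$, whose sum is $C$ for $s\ge-\frac14$. All the neurons so far are *table neurons*. They are inactive on the whole cube when $s<-\frac12$.

**Step 2: The small neurons.** A *small neuron of type* $(\alpha,\ell,\gamma)$ has outer weight $\eta\alpha$ and preactivation $\eta(\ell(x)+\gamma\zeta)$. For test $j$, define
$$(\ell_j,\rho_j)=\begin{cases}\big(\ell/C,\ (n+\tau/C)/K\big)&\text{for a half-space test }(\{\ell>0\},n,\tau),\\ (C+\tau,\ 2)&\text{for a mean test }\tau.\end{cases}$$
For large $C$ we have $\frac1{4K}\le\rho_j=O(1)$. Define $\lambda_j>0$ by $\lambda_j^2\rho_j=K(K+1)^{j-1}$. Include:

- for each test, a *probe* of type $\lambda_j(1,\ell_j,-\rho_j)$;
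- for each test, a *twin* of type $\lambda_j(1,\ell_j,\rho_j)$;
- one *driver* of type $(1,1,1)$.

The width and parameter bounds in the lemma follow by inspection.

**Step 3: The dynamics.** Let $r_i^t=y_i-f_{\theta^t}(x_i)$. For a small neuron at time $t$, write
$$\alpha^t=a^t/\eta,\qquad\gamma^t=\sqrt\eta\,u^t,\qquad p^t(x)=(w^t\cdot x+u^tz^t+b^t)/\eta .$$
Let $S^t=\{i:p^t(x_i)>0\}$ and $\nu^t=\frac1K\sum_{i\in S^t}r_i^t$. While the table neurons are inactive, they do not change, and the exact updates are
$$\begin{aligned}
\zeta^{t+1}&=\zeta^t+\textstyle\sum_{\text{small neurons}}\alpha^t\gamma^t\nu^t,\\
\alpha^{t+1}&=\alpha^t+\tfrac\eta K\textstyle\sum_ir_i^t\,\sigma(p^t(x_i)),\\
\gamma^{t+1}&=\gamma^t+\eta^{5/2}z^t\alpha^t\nu^t,\\
p^{t+1}(x)&=p^t(x)+\gamma^t(\zeta^{t+1}-\zeta^t)+\tfrac{\eta\alpha^t}K\textstyle\sum_{i\in S^t}r_i^t\,(1+x_i\cdot x+z^tz^{t+1}),\\
b_0^{t+1}&=b_0^t+\tfrac\eta K\textstyle\sum_ir_i^t .
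\end{aligned}$$
A small neuron outputs $\eta^2\alpha^t\sigma(p^t(x))$. Also $\eta z^tz^{t+1}=(1+\eta^2\zeta^t)(1+\eta^2\zeta^{t+1})$.

Since $\eta=C^{-4}$, induction over these at most $T$ updates gives
$$p^t,\ \zeta^t=O(C),\qquad\alpha^t=\alpha+O(C^{-2}),\qquad\gamma^t=\gamma+O(C^{-2}),\qquad b_0^t=-C+O(C^{-3}).$$
The residuals used in the updates are $r_i^t=C+y_i+O(C^{-3})$. Writing $R(S)=\frac1K\sum_{i\in S}(C+y_i)\ge0$, we obtain
$$\zeta^{t+1}-\zeta^t=\sum_{\text{small neurons}}\alpha\gamma\,R(S^t)+O(1/C),\tag{B.1}$$
$$p^t(x)=p^0(x)+\alpha\sum_{t'<t}R(S^{t'})+\gamma\zeta^t+O(1/C).\tag{B.2}$$
We check below that $s^t<-\frac12$ for all $t<T$, so these formulas apply through time $T$. At the start, $s^0\le-2$.

**Step 4: The first update runs the tests.** A probe and its twin have the same initial active set and opposite values of $\alpha\gamma$. They cancel in (B.1), leaving the driver:
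$$\zeta^1=C+\bar y+O(1/C).$$
In particular $s^1\le-1+O(C^{-1/2})$. By (B.2), the driver and all twins are now active everywhere.

For the probe of a half-space test, (B.2) gives
$$\begin{aligned}\frac{K\,p^1(x)}{\lambda_j}&=\sum_{i:x_i\in H}(C+y_i)-\Big(n+\frac\tau C\Big)(C+\bar y)+O(1/C)\\&=(n_H-n)(C+\bar y)+m_H-\tau+O(C^{-1/2}).\end{aligned}$$
If $n_H\ne n$, the first term dominates, because $|n_H-n|\ge\frac12$ and $m_H=O(\sqrt C)$.

For the probe of a mean test,
$$p^1(x)/\lambda_j=(C+\tau)+(C+\bar y)-2(C+\bar y)+O(1/C)=\tau-\bar y+O(1/C).$$

Let $k_j$ be the number of training inputs at which probe $j$ is inactive at time $1$. For large $C$, the last two displays show that $k$ is a context ID of $D$.

**Step 5: The second update writes the ID.** Probe $j$ and its twin together contribute
$$K(K+1)^{j-1}\big(R([K])-R(S^1_j)\big)=C(K+1)^{j-1}k_j+O(\sqrt C)$$
to (B.1), where $S_j^1$ is the probe's active set. Adding the driver gives
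$$\zeta^2=C\,(2+I(k))+O(\sqrt C).$$

**Step 6: Later updates add a constant.** We claim that for $2\le t\le T$, all probes are inactive, all other small neurons are active, and
$$\zeta^t=C\big(2+I(k)+(t-2)M\big)+O(\sqrt C).\tag{B.3}$$
Suppose (B.3) holds at time $t$ and the claim holds at the earlier times from $2$ on. For a probe, only $t'=0,1$ contribute to (B.2). Since $\rho_jI(k)\ge4$,
$$p^t(x)/\lambda_j\le3C-4C+O(\sqrt C)<0 .$$
For the twins and the driver, the positive term $\gamma\zeta^t$ makes (B.2) positive.

If $t<T$, then $s^t\le I(k)-M+O(C^{-1/2})<-\frac12$, so the table is inactive. By (B.1), the next increment of $\zeta$ is
$$\Big(1+\sum_jK(K+1)^{j-1}\Big)R([K])+O(1/C)=MC+O(\sqrt C).$$
This proves the claim.

**Step 7: The output.** By (B.3), $s^T=I(k)+O(C^{-1/2})$. The table neurons have never been updated, and the small neurons contribute $O(\eta^2C)$. Therefore
$$A_T(D,x)=b_0^T+C+\Phi(x,s^T)+O(\eta^2C)=g_k(x)+O(C^{-1/2}).\qquad∎$$

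### B.3 Proofs of Theorem 2.1 and Corollary 2.1

*Theorem 2.1.* Apply Lemma 2.1 with $\epsilon/3$. For each $k$ that is a context ID of some dataset in $\mathcal D_B$, choose one such dataset $D_k$. Shallow functions are dense in $C([0,1]^d)$ (Leshno et al., 1993), so we may choose $g_k$ within $\epsilon/3$ of $F(D_k,\cdot)$. Set $g_k=0$ for the remaining $k$. Apply Lemma 2.2 with $\eta$ so small that its error is at most $\epsilon/3$. The triangle inequality finishes the proof. ∎

*Corollary 2.1.* Averaging the law over reorderings of $D$ does not change the error, so assume it is exchangeable. Approximate $F$ in $L^2$ by a continuous function bounded by $\|F\|_\infty$, and average this function over reorderings. Then multiply it by $\min\{1,\Lambda\min_{i\ne l}\|x_i-x_l\|\}$ for a large $\Lambda$ (by $1$ if $K=1$). The result is admissible and is arbitrarily close to $F$ in $L^2$. So we may assume that $F$ is admissible.

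Fix $\epsilon\in(0,1)$ and choose $B$ with $\Pr(\|y\|_\infty>B)\le\epsilon$. Use the learner just constructed, whose table entries are bounded by $\|F\|_\infty+1$. There are three cases.

- If $\|y\|_\infty\le B$, the error is at most $\epsilon$.
- If $B<\|y\|_\infty\le\eta^{-1/8}$, Lemma 2.2 bounds the error by $2\|F\|_\infty+2$.
- If $\|y\|_\infty>\eta^{-1/8}$, the initial parameters are $O(\|y\|_\infty^{16})$. Each gradient is bounded by a fixed polynomial in the magnitudes of the parameters and labels. Hence $|A_T|=O(\|y\|_\infty^\kappa)$, with $\kappa$ and the constant independent of $\eta$.

By the moment assumption, the contribution of the third case to the mean squared error tends to zero with $\eta$. Let $\eta\to0$ and then $\epsilon\to0$. ∎

### B.4 Proof of Theorem 2.2

Fix distinct inputs $X$ and a query $x$. Let $\beta_i=\nabla_zf_{\theta^0}(x_i)\in\mathbb R^q$ and $r_i=y_i-f_{\theta^0}(x_i)$. After one step,
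$$z^1=z^0+\frac\eta K\sum_ir_i\beta_i .$$
A neuron $(a,w,u,b)$ with initial active set $S\subseteq[K]$ then outputs
$$\Big(a+\frac\eta K\sum_{i\in S}r_i(w\cdot x_i+u\cdot z^0+b)\Big)\,\sigma\Big(w\cdot x+u\cdot z^1+b+\frac{\eta a}K\sum_{i\in S}r_i(1+x_i\cdot x+z^0\cdot z^1)\Big).\tag{B.4}$$
The set $S$ does not depend on $y$. The first factor is affine in $y$. The second depends on $y$ only through the $q+2$ linear functionals
$$\sum_iy_i\beta_i,\qquad\sum_{i\in S}y_i,\qquad\sum_{i\in S}y_i\,(x_i\cdot x).$$
Since $K\ge q+3$, their common kernel contains a unit vector $v_S$. The neuron's output is affine along $v_S$, and the output bias is affine in $y$. Thus, in the sense of distributions,
$$\Big(\prod_{S\subseteq[K]}\partial_{v_S}^2\Big)A_1=0 .$$

Suppose a sequence of learners converged uniformly to $F^\star$. Pass to a subsequence along which all $2^K$ unit vectors converge. The limiting operator annihilates $e^{-\|y\|^2}$ on $(-B,B)^K$. But it maps this function to $Q(y)e^{-\|y\|^2}$, where $Q$ is a polynomial with nonzero top-degree part $\prod_S(2v_S\cdot y)^2$. This is a contradiction. ∎

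### B.5 Proof of Theorem 2.3

Whenever two of the datasets have the same signs on all tests chosen so far, add a test from Appendix B.1 that separates them. Perturb $\tau$ so that it is nonzero on all $n$ datasets. Each test increases the number of sign classes, so $J\le n-1$ tests suffice.

For small $\delta$, every $D_l$ has a unique context ID, and these IDs are distinct. Assign $g_l$ to the ID of $D_l$ and zero to all other IDs. Now apply Lemma 2.2. ∎

## C Proofs of Section 3

### C.1 Two Lemmas

Fix a one-step learner and condition on $X$. Let $\mu_\omega=(f_\omega(x_i))_{i\in[K]}$. Write $\mathbb E_\omega$ for expectation over $y\sim\mathcal N(\mu_\omega,I)$, and $\|G\|_\omega^2=\mathbb E_\omega\|G\|^2$. Given a reference task $\omega_0$, let $G^{\le m}$ be the coordinatewise orthogonal projection of $G$ onto polynomials of degree at most $m$, under $\mathbb E_{\omega_0}$.

**Lemma C.1 (Hermite Truncation).** Let $\Pi$ be an orthogonal projection of $\mathbb R^K$. Let $G$ be a vector-valued function of $\Pi y$ with $\|G\|_{\omega_0}<\infty$. Then $G^{\le m}$ is a polynomial in $\Pi y$. If $m\ge2e\|\Pi(\mu_\omega-\mu_{\omega_0})\|^2$, then
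$$\|\mathbb E_\omega(G-G^{\le m})\|\le2^{-m/2}\|G\|_{\omega_0}.$$

*Proof.* Expand in Hermite polynomials of $\xi=y-\mu_{\omega_0}$, in an orthonormal basis adapted to $\Pi$. This gives the first claim.

Put $h=\Pi(\mu_\omega-\mu_{\omega_0})$. The likelihood ratio of $\Pi y$ under the two tasks is $\exp(h\cdot\xi-\|h\|^2/2)$. Its degree-$l$ Hermite component has squared norm $\|h\|^{2l}/l!$. For $l>m$, this is at most $(e\|h\|^2/l)^l\le2^{-l}$. Sum over $l>m$ and apply Cauchy–Schwarz. ∎

Define $P:\mathbb R^K\to\mathbb R^N$ by $P_k(y)=\int A_1(D,x)f_k(x)\,d\pi(x)$. Group the neurons in (B.4) by active set, and put the output bias in the group $S=[K]$. This gives
$$P(y)=\sum_SG_S\Big(\sum_{i\in S}y_i(1,x_i),\ \sum_iy_i\beta_i\Big),\tag{C.1}$$
where each $G_S$ has polynomial growth. The sets $S$ are cut from $X$ by half-spaces. There are at most $2\sum_{l\le d}\binom{K-1}l\le2K^d$ such sets (Cover, 1965).

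**Lemma C.2 (Low Degree Forces High Risk).** Let $\Gamma\subseteq[N]$. Suppose that $\|\mathbb E_\omega(P-P^{\le m})\|\le\delta\|P\|_{\omega_0}$ for all $\omega_0,\omega\in\Gamma$. Then the risk conditional on $X$ is at least
$$\frac{|\Gamma|}N-\frac{2K^d(m+1)^{d+q+1}}N-4\delta .$$

*Proof.* Let $\mathcal R_\omega$ be the risk conditional on $X$ and $\omega$, and let $e_\omega$ be the standard basis vectors of $\mathbb R^N$. By the inequalities of Bessel and Jensen,
$$\mathcal R_\omega\ge\|P-e_\omega\|_\omega^2\ge\|\mathbb E_\omega P-e_\omega\|^2 .$$
If $\mathcal R_\omega>1$ throughout $\Gamma$, we are done. Otherwise choose $\omega_0\in\Gamma$ with $\mathcal R_{\omega_0}\le1$. Then $\|P\|_{\omega_0}\le2$.

By (C.1) and Lemma C.1, all coordinates of $P^{\le m}$ lie in one space of polynomials of dimension at most $\varrho=2K^d(m+1)^{d+q+1}$. So $P^{\le m}$ takes its values in a subspace $V\subseteq\mathbb R^N$ with $\dim V\le\varrho$.

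For $\omega\in\Gamma$, the vector $\mathbb E_\omega P$ is within $2\delta$ of $V$. Hence
$$\mathcal R_\omega\ge\operatorname{dist}(e_\omega,V)^2-4\delta=1-\|\Pi_Ve_\omega\|^2-4\delta .$$
Sum over $\Gamma$ and use $\sum_{\omega\in[N]}\|\Pi_Ve_\omega\|^2=\dim V$. ∎

### C.2 Proof of Theorem 3.1

We always have $\|\mu_\omega-\mu_{\omega_0}\|^2\le8K$. Apply Lemma C.1 with $\Pi=I$ and $m=44K$. Lemma C.2 then holds with $\Gamma=[N]$ and $\delta=2^{-22}$. Average over $X$. ∎

### C.3 Proof of Theorem 3.2

We may assume $K\le N$. Constants in $O_q(\cdot)$ depend only on $q$.

**Step 1: An orthogonal decomposition.** Index the examples in increasing order of $x_i$. Put $v_i=(1,x_i,\beta_i)\in\mathbb R^{q+2}$ and
$$s_j=\sum_{i\le j}y_iv_i,\qquad s'_j=\sum_{i>j}y_iv_i .$$
Every active set is a prefix or a suffix. So (C.1) takes the form $P=\sum_{j=0}^KG_j(s_j,s_j')$.

Work under a reference task $\omega_0$, and let $\mathcal F_j$ be generated by $y_1,\dots,y_j$ and $s'_j$. This is a filtration, because $s'_{j-1}=s'_j+y_jv_j$.

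For $l\le j$, the pair $(s_l,s'_l)$ is $\mathcal F_j$-measurable. For $l>j$, it is a function of $s_j$ and $(y_i)_{i>j}$. By independence, the conditional law of $(y_i)_{i>j}$ given $\mathcal F_j$ depends only on $s'_j$. Hence, for some functions $h_j$,
$$\mathbb E_{\omega_0}[P\mid\mathcal F_j]=\sum_{l\le j}G_l(s_l,s'_l)+h_j(s_j,s'_j).$$

Let $\Delta_1=\mathbb E_{\omega_0}[P\mid\mathcal F_1]$, and let $\Delta_2,\dots,\Delta_K$ be the subsequent martingale increments. Then
$$P=\sum_{j=1}^K\Delta_j,\qquad\sum_{j=1}^K\|\Delta_j\|_{\omega_0}^2=\|P\|_{\omega_0}^2 .$$
Each $\Delta_j$ is a function of $(s_{j-1},y_j,s'_j)$. These are $r=2q+5$ linear functionals of $y$. Let $\Pi_j$ be the orthogonal projection onto the span of their coefficient vectors. It does not depend on $\omega_0$.

**Step 2: Most tasks have small projections.** Put $L=2r\ln(200Kr)$ and
$$E=\{\mu\in\{\pm1\}^K:\max_j\|\Pi_j\mu\|^2>L\},\qquad\Gamma=\{\omega:\mu_\omega\notin E\}.$$
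The binary digits of a uniform input are independent. So, in the original order of the examples, $\mu_1,\dots,\mu_N$ are independent and uniform on $\{\pm1\}^K$.

The set $E$ depends on $X$. We therefore bound its empirical frequency uniformly over the class $\mathcal E$ of all sets obtained from any ordering of $[K]$ and any $v\in\mathbb R^{(q+2)K}$. For a fixed member of $\mathcal E$, Hoeffding's inequality along an orthonormal basis of each range gives
$$\Pr(\mu\in E)\le2Kr\,e^{-L/(2r)}=0.01 .$$

Next we count the subsets that $\mathcal E$ cuts from $N$ points. The condition $\|\Pi_j\mu\|^2>L$ holds exactly when some subset $U$ of the $r$ spanning vectors satisfies
$$\det\mathrm{Gram}(U,\mu)<(\|\mu\|^2-L)\det\mathrm{Gram}(U).$$
Indeed, both sides vanish if $U$ is dependent. Otherwise, the ratio of the determinants is the squared distance from $\mu$ to the span of $U$.

For a fixed ordering, the subset is thus determined by the signs of $NK2^r$ polynomials of degree at most $2r$ in $(q+2)K$ variables. Warren's bound says that $a$ polynomials of degree at most $g$ in $b\le a$ real variables have at most $(8ega/b)^b$ sign patterns (see Goldberg and Jerrum, 1995). Including the $K!$ orderings, the number $\Lambda$ of subsets satisfies $\ln\Lambda=O_q(K\ln N)$.

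If a class cuts at most $\Lambda$ subsets from any $N$ points, the expected maximal gap between empirical and true frequencies on $N$ i.i.d. samples is $O(\sqrt{\ln(2\Lambda)/N})$ (Devroye and Lugosi, 2001, Chapter 3). Therefore
$$\mathbb E_X|\Gamma|/N\ge0.99-O_q\big(\sqrt{K\ln N/N}\big).$$

**Step 3: Truncation.** Let $m=\lceil8eL\rceil=O_q(\ln N)$. For $\omega,\omega_0\in\Gamma$ we have $\|\Pi_j(\mu_\omega-\mu_{\omega_0})\|^2\le4L$ for every $j$. Applying Lemma C.1 to each $\Delta_j$ gives
$$\|\mathbb E_\omega(P-P^{\le m})\|\le2^{-m/2}\sum_j\|\Delta_j\|_{\omega_0}\le2^{-m/2}\sqrt K\,\|P\|_{\omega_0}\le10^{-3}\|P\|_{\omega_0}.$$
Lemma C.2 with $d=1$ now yields
$$\mathrm{Risk}(A_1)\ge0.986-O_q\Big(\sqrt{\frac{K\ln N}N}+\frac{K(\ln N)^{q+2}}N\Big).$$
This is at least $0.9$ when $c_q$ is small enough. ∎

### C.4 Proof of Theorem 3.3

Let $Z_k=\frac1K\sum_iy_if_k(x_i)$. Let $\hat\omega$ be the least index maximizing $Z_k$, and set $F(D,x)=f_{\hat\omega}(x)$.

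Given $\omega$, each summand $y_if_k(x_i)$ has mean $\mathbf 1[k=\omega]$. Its centered moment generating function is at most $e^{3\lambda^2}$. Indeed, averaging over the noise contributes at most $e^{\lambda^2}$, and Hoeffding's lemma for $f_\omega f_k\in[-2,2]$ contributes $e^{2\lambda^2}$.

An error requires $Z_\omega\le\frac12$ or $Z_k\ge\frac12$ for some $k\ne\omega$. Chernoff's bound gives $\Pr(\hat\omega\ne\omega)\le Ne^{-K/48}\le\epsilon/4$. By orthonormality,
$$\mathrm{Risk}(F)=2\Pr(\hat\omega\ne\omega)\le\epsilon/2 .$$
The rule $F$ is bounded, measurable and invariant under reordering. The inputs are almost surely distinct, and the labels have all moments. Corollary 2.1 and the triangle inequality in $L^2$ give a learner with risk at most $\epsilon$. ∎
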